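# The Precise Boundary of First-Order Rewritability in $\mathcal{ALC}$ with Finitely Bounded Homogeneous Concrete Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A TBox is first-order rewritable if a first-order sentence recognizes the ABoxes that are consistent with it. We study this property for $\mathcal{ALC}(\mathfrak D)$, where $\mathfrak D$ is a finitely bounded homogeneous concrete domain, feature paths have length at most two, and ABoxes consist of concept and role assertions. If concrete domain restrictions may use Boolean combinations of predicates, then rewritability is decidable exactly when $\mathfrak D$ lacks the independence property. In this setting it is decidable for the ordered rationals and for Allen's interval algebra, and undecidable for RCC8. The problem is NExpTime-complete over the rationals if each restriction uses a single predicate, and over every finitely bounded homogeneous domain if at most one path in each restriction contains a role.

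The upper bounds rest on a general theorem: first-order definability is decidable for the constraint satisfaction problems of all first-order reducts of finitely bounded homogeneous structures. We also show that abstract definability, a problem raised by Borgwardt, De Bortoli and Koopmann, is undecidable for all three domains named above.

**Keywords:** Description Logics, Concrete Domains, First-Order Rewritability, Constraint Satisfaction, Independence Property

## 1. Introduction

An ontology can use numbers, intervals or regions to constrain data in which no such values are recorded. In Description Logics (DLs), this is done with *concrete domains* [1]. Over the rationals, the inclusion
$$\top\sqsubseteq\exists\mathsf{start},\mathsf{end}.{<}\ \sqcap\ \forall\mathsf{end},\mathsf{precedes}\,\mathsf{start}.{<}$$
says that every task takes time and ends before its successors start. A set of $\mathsf{precedes}$ assertions is consistent with it iff it is acyclic, which no first-order query can check. If we only require that clashing tasks get different time slots, it is enough to look for a task that clashes with itself. This second TBox is *first-order rewritable*: a database query can replace both the TBox and the constraint solver.

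Consistency in such logics is well understood. Lutz and Miličić [2] proved decidability for $\omega$-admissible domains. Baader and Rydval [3] obtained such domains from *finitely bounded homogeneous* structures, which include the ordered rationals $\mathfrak Q$, Allen's interval algebra and RCC8. Borgwardt, De Bortoli and Koopmann [4] showed that consistency is ExpTime-complete for all of these, and this bound has since been extended to richer logics [5, 6]. They also proposed to study when a concrete domain can be removed from a TBox. Specifically, they asked about *abstract definability*: whether the models of the TBox, with their features forgotten [7], can be defined in $\mathcal{ALC}$. Rewritability asks a similar question about the data instead of the models.

For plain $\mathcal{ALC}$, rewritability is NExpTime-complete [8]; see [9] for conjunctive queries. The proof passes to the constraint satisfaction problem (CSP) of a finite structure and applies the test of Larose, Loten and Tardif [10] for first-order definability. A concrete domain makes this structure infinite. First-order definable CSPs of $\omega$-categorical structures have an algebraic characterization [11], but it does not provide an algorithm. Dorochko and Wrona [12] recently proved that CSPs of first-order expansions of finitely bounded homogeneous model-complete cores are first-order definable or L-hard. We know of no earlier decision procedure that covers all reducts of finitely bounded homogeneous structures.

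We give such a procedure (Corollary 8). It runs in nondeterministic polynomial time on an explicit table of orbits, and it needs neither a core nor a Ramsey expansion. We then prove the following for finitely bounded homogeneous $\mathfrak D$, with feature paths of length at most two and ABoxes of concept and role assertions.

- With Boolean combinations of predicates in restrictions, as in [6], rewritability is decidable iff $\mathfrak D$ lacks the *independence property* (Theorem 17). This separates $\mathfrak Q$ and Allen's algebra from RCC8.
- Rewritability is NExpTime-complete for the logic $\mathcal{ALC}(\mathfrak Q)$ of [4]. The same holds for every $\mathfrak D$ if at most one path in each restriction contains a role (Theorem 11).
- Abstract definability is undecidable for $\mathfrak Q$, Allen's algebra and RCC8 (Theorem 18).

The proofs of one claim and one lemma are deferred to the appendix.

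## 2. Preliminaries

**Concrete Domains.** Structures are relational, non-empty and of finite signature. A countable structure $\mathfrak D$ is *homogeneous* if all isomorphisms between its finite substructures extend to automorphisms. It then has quantifier elimination, and the orbits of tuples under $\mathrm{Aut}(\mathfrak D)$ are their quantifier-free types. It is *finitely bounded* if there is a number $b_{\mathfrak D}$ such that a finite structure embeds into $\mathfrak D$ whenever all its substructures with at most $b_{\mathfrak D}$ elements do. Such a $\mathfrak D$ is specified by listing its substructures up to this size. We take $b_{\mathfrak D}$ to be at least 3 and larger than all arities. By RCC8 we mean its finitely bounded homogeneous model (see [3]).

We use the following consequence of these definitions.

> **(LG)** Let $V$ be a finite set of variables. Suppose that every subset of size at most $b_{\mathfrak D}$ is assigned a quantifier-free type realized in $\mathfrak D$, and that these types agree on intersections. Then one map $V\to D$ realizes all of them.

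Indeed, the prescribed equalities form a congruence, and the quotient embeds into $\mathfrak D$.

A formula $\theta(\bar x,\bar y)$ has the *independence property* if, for every finite bipartite graph $(L,R,E)$, there are tuples $\bar a_i$ ($i\in L$) and $\bar b_j$ ($j\in R$) such that $\theta(\bar a_i,\bar b_j)$ holds iff $(i,j)\in E$. A structure has this property if some formula does, and is *NIP* otherwise [13]. The order $\mathfrak Q=(\mathbb Q,<,=,>)$ is NIP, and so is Allen's algebra, which is interpretable in it. RCC8 has the independence property, since every finite graph can be realized with "externally connected" for edges and "disconnected" for non-edges.

**Constraint Satisfaction.** We write $G\to\mathfrak A$ if there is a homomorphism from $G$ to $\mathfrak A$, and $\mathrm{CSP}(\mathfrak A)$ for the class of finite $G$ with $G\to\mathfrak A$. Let $\mathcal C$ be a non-empty class of finite structures that is closed under inverse homomorphisms. A *critical obstruction* is a finite structure outside $\mathcal C$, without isolated elements, that enters $\mathcal C$ when any one fact is deleted. By Rossman's theorem [14], $\mathcal C$ is first-order definable among finite structures iff its critical obstructions have bounded size.

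**Ontologies.** A *feature path* has the form $f$ or $rf$, for a feature $f$ and a role name $r$. Features are interpreted as partial functions into $D$. The values of $rf$ at an element are the $f$-values of its $r$-successors.

The logic $\mathcal{ALC}(\mathfrak D)$ extends $\mathcal{ALC}$ by *CD-restrictions* $\exists p_1,\dots,p_k.\Theta$, where $\Theta(x_1,\dots,x_k)$ is a quantifier-free formula over $\mathfrak D$, possibly with equality. The restriction holds if some choice of values of the paths $p_i$ satisfies $\Theta$. Disjunctions and universal restrictions are abbreviations.

A TBox is *atomic* if every $\Theta$ is a single predicate; this is the syntax of [4]. It is *sibling-free* if in each CD-restriction at most one path contains a role.

For a finite set $\Sigma$ of concept and role names, a *$\Sigma$-ABox* is a finite $\Sigma$-structure whose facts are read as assertions.

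**Definition 1.** A TBox $\mathcal T$ is *rewritable* over $\Sigma$ if some first-order sentence holds in exactly those $\Sigma$-ABoxes that are consistent with $\mathcal T$. The *rewritability problem* asks this for given $\mathcal T$ and $\Sigma$, with $\mathfrak D$ fixed.

This covers rewritability of a query $\exists x\,A(x)$, since one can add $A\sqsubseteq\bot$ to $\mathcal T$.

## 3. First-Order Definability of CSPs

We first replace an infinite structure by a finite one, an ordered variant of the type structure of Bodirsky and Mottet [15]. For a tuple $\bar a$ of length $\ell$ and a map $u\colon[k]\to[\ell]$, let $\bar a|u=(a_{u(1)},\dots,a_{u(k)})$. We use the same notation for orbits. "Increasing" always means strictly increasing.

**Definition 2.** An *$\ell$-template* is a structure $\mathfrak A$ with arities at most $\ell$, together with a group of automorphisms that has finitely many orbits on $A^\ell$. Its *orbit structure* $Y(\mathfrak A)$ has these orbits as elements, and the following relations:

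- an *overlap* $E_{u,v}=\{(p,q)\mid p|u=q|v\}$ for all increasing $u,v\colon[k]\to[\ell]$ with $1\le k\le\ell$;
- a *mark* $M_{R,u}=\{p\mid p|u\subseteq R^{\mathfrak A}\}$ for each $k$-ary symbol $R$ and each map $u\colon[k]\to[\ell]$.

Let $V$ be a finite linear order with at least $\ell$ elements. A *compatible family* assigns an orbit $p_{\bar x}$ to every increasing $\bar x\in V^\ell$, such that $(p_{\bar x},p_{\bar y})\in E_{u,v}$ whenever $\bar x|u=\bar y|v$. The template is *local* if every compatible family admits a map $h\colon V\to A$ with $h(\bar x)\in p_{\bar x}$ for all $\bar x$.

By (LG), a first-order reduct of a finitely bounded homogeneous $\mathfrak D$, with the group $\mathrm{Aut}(\mathfrak D)$, is a local $\ell$-template for every $\ell\ge b_{\mathfrak D}$ that bounds its arities.

In the next two lemmas, $\mathfrak S$ and $\mathfrak A$ are $\ell$-templates over the same signature.

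**Lemma 3 (Soundness).** *If $\mathfrak A$ is local and $Y(\mathfrak S)\to Y(\mathfrak A)$, then $\mathrm{CSP}(\mathfrak S)\subseteq\mathrm{CSP}(\mathfrak A)$.*

*Proof.* Let $\varphi\colon Y(\mathfrak S)\to Y(\mathfrak A)$ and $g\colon G\to\mathfrak S$ be homomorphisms. Add isolated elements so that $|G|\ge\ell$, and order $G$ linearly. Let $p_{\bar x}$ be the image under $\varphi$ of the orbit of $g(\bar x)$. This family is compatible because $\varphi$ preserves overlaps, so it is induced by some $h\colon G\to A$. Every fact of $G$ has the form $R(\bar x|u)$ with $\bar x$ increasing. Since $\varphi$ preserves $M_{R,u}$, the map $h$ preserves this fact. ∎

Converses of such statements are usually proved with canonical functions, under the assumption that $\mathfrak S$ is a Ramsey structure [16]. We can avoid this assumption when the inclusion holds in a stronger form.

**Lemma 4 (Completeness).** *Suppose there is an $m$ such that $G\to\mathfrak A$ for every finite $G$ all of whose substructures with at most $m$ elements map homomorphically to $\mathfrak S$. Then $Y(\mathfrak S)\to Y(\mathfrak A)$.*

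*Proof.* Let $\Gamma$ be the group of $\mathfrak S$, and let $p_1,\dots,p_s$ be its orbits on $S^\ell$. Concatenate representatives of these orbits into a tuple $\bar a$ of length $L=s\ell$.

A *hypergraph* is a finite vertex set with a set of *edges*, which are $L$-tuples of distinct vertices. We write $e[i]$ for the $i$-th block of length $\ell$ in an edge $e$. A *chart* of a set $W$ of vertices is a map $g\colon W\to S$ such that, for each edge $e$, some $\gamma\in\Gamma$ satisfies $g(e_j)=\gamma(a_j)$ for all $j$ with $e_j\in W$.

The following claim is a version of the locally tree-like Ramsey construction of Hubička and Nešetřil [17]. It is proved in Appendix A.

**Claim.** *Let $H_*$ be a hypergraph whose whole vertex set has a chart, and whose edges are all increasing in some linear order. For all $m\ge0$ and $c\ge1$, there is a hypergraph $H$ such that*

1. *every edge, and every set of at most $m$ vertices, has a chart;*
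2. *for every $c$-colouring of the edges of $H$, some homomorphism $H_*\to H$ sends all edges to edges of one colour.*

For each instance $(p_i,p_j)\in E_{u,v}$ of an overlap, take two edges $e,f$ with $e[i]|u=f[j]|v$ and no other common vertices. Let $H_*$ be the disjoint union of these pairs. Each pair has a chart: send $e$ to $\bar a$ and $f$ to $\gamma(\bar a)$, where $\gamma$ maps $\bar a[j]|v$ to $\bar a[i]|u$. Since $u$ and $v$ are increasing, the orders of $e$ and $f$ agree on their common vertices and extend to one linear order. Apply the claim with $c=|Y(\mathfrak A)|^s$ to obtain $H$.

Define a structure $G$ on the vertices of $H$. For each edge $e$ and each fact $R(a_{j_1},\dots,a_{j_k})$ of $\mathfrak S$, it contains the fact $R(e_{j_1},\dots,e_{j_k})$. A chart of $W$ is a homomorphism from the substructure on $W$ to $\mathfrak S$. By assumption, there is therefore a homomorphism $h\colon G\to\mathfrak A$.

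Colour each edge $e$ by the list of orbits of $h(e[1]),\dots,h(e[s])$. Let $(q_1,\dots,q_s)$ be the colour of a monochromatic image of $H_*$, and set $\varphi(p_i)=q_i$. This map preserves marks because $h$ is a homomorphism. It preserves each instance of an overlap because the images of the two corresponding edges share the required vertices and have the same colour. ∎

For $n\ge2$, call a map $Y(\mathfrak A)^n\to Y(\mathfrak A)$ *tolerant* if it preserves the overlaps and, for each mark $M$, takes a value in $M$ whenever all but at most one of its arguments are in $M$. This adapts the 1-tolerant polymorphisms of [10, 11]. The difference is that overlaps get no tolerance.

**Theorem 5.** *Let $\mathfrak A$ be a local $\ell$-template and $n\ge2$. All critical obstructions of $\mathrm{CSP}(\mathfrak A)$ have fewer than $n$ facts iff $Y(\mathfrak A)$ has an $n$-ary tolerant map.*

*Proof.* Let $\mathfrak S$ be the structure on $A^n$ in which a fact holds if it holds in all but at most one coordinate. It is an $\ell$-template under the $n$-th power of the group of $\mathfrak A$. The $n$-ary tolerant maps are exactly the homomorphisms $Y(\mathfrak S)\to Y(\mathfrak A)$.

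Suppose that such a map exists, and that a critical obstruction $G$ has $n$ distinct facts. Deleting the $i$-th of them permits a homomorphism $h_i$ to $\mathfrak A$. Then $(h_1,\dots,h_n)$ is a homomorphism $G\to\mathfrak S$, and Lemma 3 gives the contradiction $G\to\mathfrak A$.

Conversely, suppose that all critical obstructions have fewer than $n$ facts. If a structure with fewer than $n$ facts maps to $\mathfrak S$, then some coordinate satisfies all its facts. Hence no critical obstruction maps to $\mathfrak S$. Critical obstructions have at most $n\ell$ elements, so Lemma 4 applies with $m=n\ell$. ∎

### 3.1. The Absorption Algorithm

The arity $n$ is still unbounded. To deal with it, we use two results from universal algebra. A *polymorphism* of $X$ is a homomorphism $d\colon X^n\to X$. It is *idempotent* if $d(x,\dots,x)=x$ for all $x$.

**Theorem 6 ([18, 19]).** *For a non-empty unary relation $M$ of a finite structure $X$, the following are equivalent.*

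1. *Some idempotent polymorphism takes a value in $M$ whenever all but at most one of its arguments are in $M$.*
2. *For all $x,y,z\in X$ and $m,m'\in M$, there is a directed path from $x$ to $z$ in the digraph with the edges $(d(x,x,z),d(x,z,z))$, where $d$ ranges over the idempotent ternary polymorphisms with $d(m,y,m')\in M$.*

Condition 1 is called absorption. Condition 2 is Barto and Kazda's criterion for Jónsson absorption [18]. Barto and Bulín [19] proved that the two notions coincide for polymorphism algebras of finite structures with finite signature. We apply their result to $X$ expanded by all singleton relations.

> **Algorithm 1.** Nondeterministic test for first-order definability
>
> **Input:** The orbit structure $Y$ of a local template
>
> 1. Guess an induced substructure $X$ of $Y$ and a homomorphism $\rho\colon Y\to X$.
> 2. For each mark $M$ of $X$ and all $x,y,z\in X$ and $m,m'\in M$, guess a path as in Condition 2 of length less than $|X|$, with one operation table for each edge.
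> 3. Accept if all guessed objects have the required properties.

**Theorem 7.** *Given $Y(\mathfrak A)$ for a local $\ell$-template $\mathfrak A$, deciding whether $\mathrm{CSP}(\mathfrak A)$ is first-order definable is in NP.*

*Proof.* Algorithm 1 runs in polynomial time. By Theorem 5, it remains to show that it can accept iff $Y$ has a tolerant map.

Suppose it accepts. Then each non-empty mark of $X$ has a polymorphism as in Condition 1. For polymorphisms $d$ and $d'$, the composition $d(d'(\bar x_1),\dots,d'(\bar x_k))$ on disjoint tuples of variables satisfies Condition 1 for every mark for which $d$ or $d'$ does. Starting from a binary projection, we thus obtain one tolerant map for $X$. Applying $\rho$ to its arguments gives one for $Y$.

Conversely, let $\varphi$ be tolerant, and let $\rho$ be a retraction of $Y$ onto its core $X$. The restriction $\psi$ of $\rho\circ\varphi$ to $X^n$ is tolerant. The endomorphism $\alpha(x)=\psi(x,\dots,x)$ is an automorphism, since $X$ is a core. So $\alpha^{-1}\circ\psi$ is idempotent and tolerant, and the paths exist by Theorem 6. ∎

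**Corollary 8.** *Given a finitely bounded homogeneous structure and quantifier-free definitions of a reduct $\mathfrak A$, it is decidable in 2NExpTime whether $\mathrm{CSP}(\mathfrak A)$ is first-order definable.*

*Proof.* A suitable $\ell$ is polynomial in the input. Enumerating the quantifier-free types of $\ell$-tuples yields $Y(\mathfrak A)$ in doubly exponential time. ∎

Homogeneity is a promise here; the algorithm does not check it.

## 4. Rewritability in $\mathcal{ALC}(\mathfrak D)$

Fix a finitely bounded homogeneous $\mathfrak D$, and let $\mathcal T$ and $\Sigma$ be given. Let $\mathcal M$ consist of the subconcepts of $\mathcal T$, the concept names in $\Sigma$, and their negations. A *type* is a subset of $\mathcal M$ that respects the Boolean connectives and the inclusions of $\mathcal T$. A *restriction* is a member of $\mathcal M$ of the form $\exists r.C$ or $\exists\bar p.\Theta$.

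Let $n$ be the number of restrictions $\exists r.C$ plus the total number of paths in CD-restrictions. Let $K\ge1$ be minimal such that each CD-restriction has at most $K$ paths containing a role. Set $\ell=\max(b_{\mathfrak D},K+1)$.

Our template consists of the augmented types of [4], with actual values in place of constraint systems.

**Definition 9.** A *label* is a pair $(t,w)$ of a type and a partial map from the features of $\mathcal T$ to $D$. Consider a label $(t,w)$ and a list $Z$ of pairs $(r,(t',w'))$ of role names and labels.

- They *witness* $\exists r.C$ if $C\in t'$ for some $(r,(t',w'))$ in $Z$.
- They *witness* $\exists\bar p.\Theta$ if $\Theta$ can be satisfied by choosing $w(f)$ for each path $f$, and some $w'(f)$ with $(r,(t',w'))$ in $Z$ for each path $rf$.

A *state* consists of a label $(t,w)$, called its *root*, and a list of length at most $n$, which together witness exactly the restrictions in $t$. The *good* states form the largest set of states in which every listed label is the root of some member.

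The structure $\mathfrak A_{\mathcal T}$ has the good states as elements. A concept name $A\in\Sigma$ holds of the states whose root type contains it. For each sequence $\bar r=r_1\dots r_k$ of roles in $\Sigma$ with $1\le k\le K$, there is a relation $S_{\bar r}$. It holds of $(\sigma,\sigma_1,\dots,\sigma_k)$ if appending the pairs $(r_i,\mathrm{root}(\sigma_i))$ to the list of $\sigma$ witnesses no further restriction.

For a $\Sigma$-structure $G$, let $G^*$ have the same elements and concept facts, and let $S_{\bar r}(a,b_1,\dots,b_k)$ hold iff $r_i(a,b_i)$ holds in $G$ for all $i$.

**Lemma 10.** *A $\Sigma$-ABox $G$ is consistent with $\mathcal T$ iff $G^*\to\mathfrak A_{\mathcal T}$, and in that case they have a finitely branching model. If good states exist, then $\mathfrak A_{\mathcal T}$ with $\mathrm{Aut}(\mathfrak D)$ is a local $\ell$-template, and its orbit structure is computable in exponential time.*

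*Proof.* Given a model, assign to each element a state that lists witnesses for the restrictions it satisfies. All these states are good. Appending actual successors witnesses only restrictions that are true. So the states of the individuals define a homomorphism $G^*\to\mathfrak A_{\mathcal T}$.

Given such a homomorphism, start from $G$. For each pair $(r,\lambda)$ listed in the state of an element, add a fresh $r$-successor carrying a good state with root $\lambda$, and continue recursively. Read concept names and features off the roots. A witness for a restriction at an individual uses at most $K$ successors from $G$. By the definition of $S_{\bar r}$, that restriction is in the individual's type. Induction on concepts now shows that each element satisfies exactly the members of its type. We thus have a finitely branching model.

An orbit of $\ell$-tuples of states is described by discrete data of polynomial size and the quantifier-free type of polynomially many values. As $\mathfrak D$ is fixed, these descriptions can be listed in exponential time. Goodness is invariant under $\mathrm{Aut}(\mathfrak D)$ and is computed by elimination on orbits. Finally, a compatible family fixes the discrete data at each point and the type of any $b_{\mathfrak D}$ values. Locality follows from (LG) and homogeneity. ∎

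If there are no good states, then $\mathcal T$ is inconsistent and trivially rewritable. We exclude this case from now on.

**Theorem 11.** *Rewritability is NExpTime-complete*

1. *for sibling-free TBoxes over any finitely bounded homogeneous domain, and*
2. *for atomic TBoxes over $\mathfrak Q$.*

*Proof.* Hardness holds already for $\mathcal{ALC}$ with queries $\exists x\,A(x)$ [8]. For sibling-free TBoxes we have $K=1$, so $G^*$ is $G$ up to renaming. The first upper bound follows from Lemma 10 and Theorem 7.

For the second, expand $\mathfrak Q$ by an edge relation $E$ to the ordered random graph, which is finitely bounded and homogeneous. Replace each restriction $\exists rf,sg.P$ by a fresh concept name $X$. With fresh features $u,u',z$, add
$$X\sqsubseteq\exists u,rf.{=}\ \sqcap\ \exists u',sg.{=}\ \sqcap\ \exists u,u'.P,$$
$$\neg X\sqsubseteq\exists z,z.{=}\ \sqcap\ \neg\exists rf,z.\Theta_1\ \sqcap\ \neg\exists z,sg.\Theta_2.$$
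Here $\Theta_1=\Theta_2=P$ if $P$ is $<$ or $>$, and $(\Theta_1,\Theta_2)=(E,\neg E)$ if $P$ is equality. These inclusions make $X$ equivalent to the restriction that it replaces.

Conversely, every finitely branching model of the original TBox can be expanded to satisfy them. The only issue is the choice of $z$ where the restriction fails. For $<$ and $>$, take a value lying weakly between the two finite sets of values. For equality, the two sets are disjoint, so some vertex is adjacent to all $sg$-values and to no $rf$-value.

By Lemma 10, both TBoxes are consistent with the same $\Sigma$-ABoxes. The new one is sibling-free, so the first upper bound applies. ∎

### 4.1. Domains without the Independence Property

For $K>1$, Theorem 7 does not apply directly, since only instances of the form $G^*$ matter. For NIP domains, we show that a rewriting, if there is one, can be built from trees of computable size.

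The *graph* of an ABox joins distinct individuals that share a role assertion. A *tree ABox* is one whose graph is a tree; it may have loops and parallel assertions. A *valuation* $h$ maps individuals to good states. It is *correct at $a$* if it preserves all facts of $G^*$ with first argument $a$. This depends only on $h(a)$, the concept assertions at $a$, and the set $\{(r,h(b))\mid r(a,b)\in G\}$. Enlarging that set cannot restore correctness.

The next lemma follows the probabilistic proofs of sparse incomparability [20]. Kun and Nešetřil [21] proved a version for certain constraints over $\mathfrak Q$.

**Lemma 12.** *Let $\mathfrak D$ be NIP. For every inconsistent ABox $G$ and every $g$, there is an inconsistent ABox $H\to G$ whose graph has no cycle of length at most $g$.*

*Proof.* Apply the Sauer–Shelah lemma to each atomic formula. It shows that there are only polynomially many quantifier-free 1-types over a finite subset of $D$. Hence $N$-tuples of values, and therefore $N$-tuples of states, have $2^{O(N\log N)}$ orbits.

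Let $G$ have $v$ individuals. Take $2N$ copies of each individual, with its concept assertions and loops. For adjacent $a,b$, *link* each copy of $a$ to each copy of $b$ independently with probability $(\ln N)^2/N$. A link carries all role assertions between $a$ and $b$.

Fix a set $I_a$ of $N$ copies of each $a$, and a valuation $h$ on the union of these sets. Up to $\mathrm{Aut}(\mathfrak D)$, there are $2^{O(N\log N)}$ such choices. Picking one element of each $I_a$ gives a valuation of $G$, which must be incorrect somewhere. So there is an individual $a$, with neighbours $b_1,\dots,b_k$, for which at least a fraction $1/v$ of the tuples in $I_a\times I_{b_1}\times\dots\times I_{b_k}$ are *bad*, meaning that their states are incorrect at $a$. If a bad tuple $(x,y_1,\dots,y_k)$ has all the links $\{x,y_j\}$, then $h$ is incorrect at $x$.

In a set of tuples of density at least $\delta$, at least $\delta N/2$ first coordinates have a section of density at least $\delta/2$. We thus have at least $N/(2v)$ candidates for $x$. For each candidate, expose its links to $I_{b_1},\dots,I_{b_k}$ in turn, and look for a linked $y_j$ that retains at least half of the density bound. At every step, at least $\varepsilon N$ elements retain it, where $\varepsilon=1/(v2^v)$. A candidate therefore fails with probability at most $v\,e^{-\varepsilon(\ln N)^2}$. Different candidates use different links, so all of them fail with probability $2^{-\Omega(N\log^2N)}$.

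By the union bound, with probability tending to 1, every choice of the sets $I_a$ induces an inconsistent ABox. The expected number of cycles of length at most $g$ is $O((\log N)^{2g})$, so with probability tending to 1 there are fewer than $N$ of them. Choose the sets $I_a$ so that they miss a vertex of each such cycle. ∎

**Lemma 13.** *From $\mathcal T$ and $\Sigma$ one can compute a number $N_{\mathcal T}$ such that, if $\mathcal T$ is rewritable, every critical obstruction that is a tree ABox has at most $N_{\mathcal T}$ individuals.*

*Proof.* A *branch* is an ABox with two distinguished individuals $a\ne b$, where $a$ occurs only in role assertions between $a$ and $b$. Its *behaviour* consists of the pattern of these assertions and the set of orbits of $(h(a),h(b))$, where $h$ ranges over the valuations that are correct everywhere except possibly at $a$. We can compute a bound $\beta$ on the number of behaviours.

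Suppose a branch is attached at $a$ to an otherwise disjoint ABox. Consistency of the result depends on the branch only through its behaviour, since valuations of the two parts can be aligned on $(a,b)$ by an automorphism.

Let $\mathcal T$ be rewritable, and take a critical tree obstruction $G$ with as many individuals as possible. Choose a root. Every other individual $b$ determines a branch, consisting of its subtree and the assertions joining it to its parent $a$.

Two children $b,b'$ of $a$ cannot have branches with equal behaviour. Otherwise, remove the branch of $b'$ and take a correct valuation $h$ of the remainder. It extends to the removed branch with $h(b')=h(b)$, and this does not affect correctness at $a$. Then $G$ would be consistent. So every individual has at most $\beta$ children.

The *profile* of a branch is its behaviour together with the set of behaviours obtained by deleting one assertion. Suppose two nested branches of $G$ have the same profile, and replace the smaller by a copy of the larger. The result is an inconsistent tree ABox. Deleting one of its assertions has the same effect on consistency as deleting some assertion of $G$, so it is critical. This contradicts the choice of $G$.

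The depth of $G$ is thus at most $\beta2^\beta$, and $N_{\mathcal T}=(\beta+1)^{\beta2^\beta}$ suffices. ∎

**Lemma 14.** *If $\mathfrak D$ is NIP, then rewritability is decidable, and a rewriting can be computed when one exists.*

*Proof.* Compute the set $\mathcal F$ of inconsistent tree ABoxes with at most $N_{\mathcal T}$ individuals, up to isomorphism. Call an ABox *$\mathcal F$-free* if no member of $\mathcal F$ maps homomorphically to it. Every consistent ABox is $\mathcal F$-free. We show that $\mathcal T$ is rewritable iff

$$\text{every $\mathcal F$-free ABox is consistent.}\tag{$*$}$$

If $(*)$ holds, then $\mathcal F$-freeness is a rewriting. Conversely, let all critical obstructions have at most $g$ individuals, and let $G$ be inconsistent. The ABox $H$ from Lemma 12 contains a critical obstruction, whose graph must be acyclic. This graph is connected, since consistency is closed under disjoint unions. By Lemma 13 the obstruction belongs to $\mathcal F$, and it maps to $G$.

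To decide $(*)$, we build a template for the $\mathcal F$-free ABoxes, as in [17, 22]. Root each member of $\mathcal F$, and introduce unary predicates $P_u,Q_u$ for each of its individuals $u$. Let $\alpha_u(x)$ describe the concept assertions and loops at $u$. Let $\eta_u(x,y)$ describe the assertions between the parent of $u$ and $u$. Impose
$$\eta_u(x,y)\wedge P_u(y)\to Q_u(x),\qquad\alpha_u(x)\wedge\!\!\bigwedge_{u'\text{ child of }u}\!\!Q_{u'}(x)\to P_u(x),$$
where the first rule is for non-roots, and impose $\neg P_u(x)$ for every root $u$.

An ABox has an expansion satisfying these rules iff it is $\mathcal F$-free. Each rule concerns one element or two adjacent ones, so their finite models are closed under free amalgamation. Let $\mathfrak S$ be the $\Sigma$-reduct of the Fraïssé limit of these models. Then $\mathrm{CSP}(\mathfrak S)$ is the class of $\mathcal F$-free ABoxes. With the automorphism group of the limit, $\mathfrak S^*$ is an $\ell$-template with a computable orbit structure.

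It remains to show that $(*)$ holds iff $Y(\mathfrak S^*)\to Y(\mathfrak A_{\mathcal T})$. If this homomorphism exists and $G\to\mathfrak S$, then $G^*\to\mathfrak S^*$. By Lemmas 3 and 10, $G$ is consistent.

Now assume $(*)$, and let $m$ be $\ell$ times the largest number of assertions in a member of $\mathcal F$. Let $H$ be a finite structure whose substructures of size at most $m$ map to $\mathfrak S^*$. Form an ABox $G$ by replacing each fact $S_{\bar r}(a,\bar b)$ of $H$ with the assertions $r_i(a,b_i)$. A homomorphism from some $F\in\mathcal F$ to $G$ would use only assertions that arise from facts on at most $m$ elements of $H$. It would therefore give $F\to\mathfrak S$, which is impossible. So $G$ is consistent, and $H\subseteq G^*\to\mathfrak A_{\mathcal T}$. Lemma 4 yields the required homomorphism. ∎

### 4.2. Domains with the Independence Property

The paths in a CD-restriction choose their successors independently of each other. We therefore need the independence property for single values rather than tuples. The following lemma is due to Simon [23]; Appendix B recalls the proof.

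**Lemma 15.** *If $\mathfrak D$ has the independence property, then there is a quantifier-free formula $\theta(x,y,\bar z)$, with $x$ and $y$ single variables, such that every finite bipartite graph is realized by $\theta(x,y,\bar c)$ for some $\bar c$.*

With this formula, features can store arbitrary binary relations on a finite ABox. The reduction below is in the style of those for Datalog boundedness [24].

**Lemma 16.** *If $\mathfrak D$ has the independence property, then rewritability is undecidable.*

*Proof.* Let $\Lambda$ be a finite alphabet with distinct symbols $\#$ and $\mathsf{halt}$, and let $\delta\colon\Lambda^2\to\Lambda$. Define
$$t(i,0)=t(0,j)=\#,\qquad t(i+1,j+1)=\delta\big(t(i,j+1),\,t(i+1,j)\big).$$
It is undecidable whether $\mathsf{halt}$ occurs in this table. Indeed, every second antidiagonal can hold a configuration of a Turing machine started on the blank tape, while the antidiagonals in between hold pairs of neighbouring cells.

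*The rules.* Let $\Sigma=\{\mathsf{Start},\mathsf{End},r,s\}$, and use auxiliary binary relations $\mathsf{Reach}$ and $T_c$ for $c\in\Lambda$. Each rule below has the additional premise $s(h,v)$ for each of its variables $v\ne h$.

1. $\mathsf{Start}(x)\to\mathsf{Reach}(h,x)$.
2. $\mathsf{Reach}(h,x)\wedge r(x,x')\to\mathsf{Reach}(h,x')$.
3. $\mathsf{Reach}(h,x)\wedge\mathsf{End}(x)\to\bot$.
4. $\mathsf{Reach}(h,x)\wedge\mathsf{Reach}(h,y)\wedge(\mathsf{Start}(x)\vee\mathsf{Start}(y))\to T_\#(x,y)$.
5. $\mathsf{Reach}(h,x)\wedge\mathsf{Reach}(h,y)\wedge r(x,x')\wedge r(y,y')\wedge T_c(x,y')\wedge T_{c'}(x',y)\to T_{\delta(c,c')}(x',y')$.
6. $T_{\mathsf{halt}}(x,y)\to\bot$, and $T_c(x,y)\wedge T_{c'}(x,y)\to\bot$ for $c\ne c'$.

Call an ABox *solvable* if the auxiliary relations can be chosen to satisfy these rules. Say that $x$ has *level $i$ at $h$* if an $r$-walk of length $i$ leads from a $\mathsf{Start}$ individual to $x$ within the $s$-successors of $h$. An individual may have several levels. Let $\Lambda(x,y)$ be the set of all $t(i,j)$ such that $x$ and $y$ have levels $i$ and $j$ at a common $h$. An ABox is solvable iff

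- (a) no $\mathsf{End}$ individual has a level, and
- (b) each $\Lambda(x,y)$ has at most one element and does not contain $\mathsf{halt}$.

For necessity, Rules 1 and 2 force $\mathsf{Reach}(h,x)$ whenever $x$ has a level at $h$. By induction on $i+j$, Rules 4 and 5 then force $T_c(x,y)$ for all $c\in\Lambda(x,y)$. For sufficiency, take exactly these forced relations. In Rule 5, let $x,y$ have levels $i,j$ at $h$. Then (b) implies $c=t(i,j+1)$ and $c'=t(i+1,j)$, so the conclusion holds. The other rules are immediate.

Suppose $t(i,j)=\mathsf{halt}$, and let $N=\max(i,j)$. If some individual has a level of at least $N$, then the first $N$ steps of its walk already violate (b). Otherwise, every violation of (a) or (b) involves at most four walks, each of length less than $N$. In both cases an unsolvable ABox has an unsolvable part of bounded size, so solvability is first-order definable.

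Suppose $\mathsf{halt}$ does not occur. Take an $r$-path of any length from a $\mathsf{Start}$ individual to an $\mathsf{End}$ individual, and one further individual with $s$-edges to the whole path. This ABox violates (a), and it satisfies (a) and (b) once any assertion is deleted. So the critical obstructions have unbounded size.

*The TBox.* It remains to express solvability by a TBox. Let $\mathcal R$ consist of the auxiliary relations, $r$, equality, $\mathsf{Start}$ and $\mathsf{End}$, where the last two are viewed as subsets of the diagonal. Use features $u$, $\mathit{id}$ and $w_R$ for $R\in\mathcal R$, and features $\bar z$ for the parameters of the formula $\theta$ from Lemma 15.

A *record* is a tuple of variables $\mathbf x=(x^u,x^{\mathit{id}},(x^R)_{R\in\mathcal R})$ for the values of $u$, $\mathit{id}$ and the $w_R$. Put
$$\mathrm{Link}(\mathbf x):=\theta(x^u,x^=,\bar z)\wedge\bigwedge_{R\in\mathcal R}\theta(x^{\mathit{id}},x^R,\bar z),\qquad\widehat R(\mathbf x,\mathbf y):=\theta(x^u,y^R,\bar z).$$
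The TBox states the following.

- All features are defined, and $\bar z$ is constant along $s$-edges.
- The record of each element satisfies $\mathrm{Link}$.
- $\top\sqsubseteq\forall u,rw_r,\bar z.\theta$, and $A\sqsubseteq\forall u,w_A,\bar z.\theta$ for $A\in\{\mathsf{Start},\mathsf{End}\}$.
- For each rule, every element satisfies one universal CD-restriction. It reads $\bar z$ and the record of $h$ from the current element, and all other records through paths $sf$. Its formula says that, if all records satisfy $\mathrm{Link}$, then the rule holds with $\widehat R$ in place of each $R\in\mathcal R$.

Given a model of the TBox and an ABox, define each auxiliary relation $R(a,b)$ by $\theta(u(a),w_R(b),\bar z(a))$. The encoded versions of $r$, $\mathsf{Start}$ and $\mathsf{End}$ contain the actual ones, and these relations occur only positively in premises. Hence the ABox is solvable.

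Conversely, take a solution of the rules. Form a bipartite graph with left vertices $(u,a)$ and $(\mathit{id},a)$, and right vertices $(w_R,b)$. Join $(\mathit{id},a)$ to $(w_R,b)$ iff $a=b$, and join $(u,a)$ to $(w_R,b)$ iff $R(a,b)$. Realize this graph by Lemma 15, and interpret the features on the ABox accordingly. A record assembled from feature values of several individuals satisfies $\mathrm{Link}$ only if these individuals are all equal. So every instance of a restriction for a rule is either vacuous or an instance of that rule, and we have a model. ∎

Lemmas 14 and 16 together give the main result.

**Theorem 17.** *Let $\mathfrak D$ be finitely bounded and homogeneous. Rewritability of $\mathcal{ALC}(\mathfrak D)$ TBoxes, with quantifier-free formulas in CD-restrictions, is decidable iff $\mathfrak D$ is NIP.*

## 5. Abstract Definability

An *abstract model* of $\mathcal T$ is an interpretation of its concept and role names that becomes a model for some choice of features [7]. A class of interpretations is *projectively* definable in $\mathcal{ALC}$ if it consists of the reducts of the models of an $\mathcal{ALC}$ TBox that may use additional names. We use features to point to defects in a tiling, following an idea from work on conservative extensions [25].

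**Theorem 18.** *Let $\mathfrak D$ have a predicate $<$ that is a strict partial order with a chain of order type $\mathbb Z$. It is undecidable whether the abstract models of a given TBox are definable in $\mathcal{ALC}$. The same holds for projective definability in $\mathcal{ALC}$ and for definability by a first-order sentence. For $\mathfrak Q$, Allen's algebra and RCC8, this holds already for atomic TBoxes.*

*Proof.* It is undecidable whether a finite set of tiles admits a doubly periodic tiling of the plane [26]. Use one concept name per tile, and roles $x,y$. Let the $\mathcal{ALC}$ concept $\mathsf{Def}$ say that an element lacks an $x$- or a $y$-successor, does not carry exactly one tile, or has a successor with a non-matching tile. The TBox consists of
$$\exists g_r,g_r.{=}\ \sqsubseteq\ \exists g_r,r\,\mathit{id}.{=}\qquad(r\in\{x,y\}),$$
$$\top\sqsubseteq\mathsf{Def}\ \sqcup\ \exists xg_y,yg_x.{\ne}\ \sqcup\ \exists x\,\mathit{rk},\mathit{rk}.{<}\ \sqcup\ \exists y\,\mathit{rk},\mathit{rk}.{<}.$$
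In the three named domains, $\ne$ is a union of predicates, so the TBox can be made atomic. For $<$ we use "less than", "before" and "non-tangential proper part", respectively.

*Suppose there is no periodic tiling.* We show that every interpretation is an abstract model, so that the empty TBox is a definition.

Choose one $x$- and one $y$-successor for each element where possible, and consider the graph of chosen edges. Let $C$ be a finite strongly connected component without outgoing edges. Some element of $C$ satisfies $\mathsf{Def}$ or has distinct chosen $xy$- and $yx$-successors, since otherwise $C$ would yield a periodic tiling. Call one such element the *sink* of $C$. Make $\mathit{id}$ injective on $C$, and let $g_x,g_y$ hold the identifiers of the chosen successors. Leave these features undefined outside such components. Every sink now satisfies one of the first two disjuncts.

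We let every other element point to one of its chosen successors without creating a cycle. By Zorn's lemma, take a maximal acyclic assignment of pointers on a set $U$ that contains the sinks and is closed under pointers. An element outside $U$ either has a path to $U$ or reaches infinitely many elements. In the second case it starts an infinite simple path, by König's lemma. In both cases the assignment could be extended, so $U$ is the whole domain.

The pointers form a forest, so there is an integer rank that decreases along them. Interpreting $\mathit{rk}$ by this rank in the given chain yields a model.

*Suppose there is a periodic tiling.* On a correctly tiled finite torus, the first two disjuncts are false everywhere, and $\mathit{rk}$ cannot decrease forever. So no abstract model has such a torus as a connected component.

There are correctly tiled tori with arbitrarily long $x$-cycles. If a sentence $\varphi$ defined the abstract models, compactness would give a model of $\neg\varphi$ in which $x$ is a total function without cycles. But that is an abstract model, with $\mathit{rk}$ decreasing along $x$ and the other features undefined.

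Finally, suppose $\mathcal T'$ is a projective $\mathcal{ALC}$ definition. A correctly tiled cylinder $\mathbb Z_k\times\mathbb Z$ is an abstract model, with $\mathit{rk}$ decreasing along $y$. Expand it to a model of $\mathcal T'$. Two of its rows agree, position by position, on tiles and on all subconcepts of $\mathcal T'$. Add a copy of the part between them, closed up to a torus. For each additional role, give each copied element the successors of its original. This preserves all subconcepts, so the result is a model of $\mathcal T'$. Its reduct has a torus as a component, a contradiction. ∎

## 6. Conclusion

Over finitely bounded homogeneous domains, consistency always has the same complexity, but rewritability does not. With Boolean CD-restrictions, the independence property separates the decidable cases from the undecidable ones. For sibling-free TBoxes, and for atomic TBoxes over $\mathfrak Q$, the complexity is that of $\mathcal{ALC}$. The underlying test for first-order definability applies to every local template, so it is not tied to description logics.

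Three questions remain open. We have not determined the exact complexity of rewritability over Allen's algebra. Our undecidability proof uses formulas in many variables, and so it does not settle atomic TBoxes over the eight predicates of RCC8. Finally, we have not treated ABoxes with the feature assertions of [4], where a rewriting could also compare stored values.

## References

1. F. Baader, P. Hanschke. A scheme for integrating concrete domains into concept languages. IJCAI 1991.
2. C. Lutz, M. Miličić. A tableau algorithm for description logics with concrete domains and general TBoxes. *J. Autom. Reasoning* 38, 2007.
3. F. Baader, J. Rydval. Using model theory to find decidable and tractable description logics with concrete domains. *J. Autom. Reasoning* 66, 2022.
4. S. Borgwardt, F. De Bortoli, P. Koopmann. The precise complexity of reasoning in $\mathcal{ALC}$ with $\omega$-admissible concrete domains. DL 2024. arXiv:2405.19096.
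5. F. Baader, S. Borgwardt, F. De Bortoli, P. Koopmann. Concrete domains meet expressive cardinality restrictions in description logics. arXiv:2505.21103.
6. S. Demri, T. Gu. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644.
7. F. Baader, F. De Bortoli. The abstract expressive power of first-order and description logics with concrete domains. SAC 2024.
8. M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39, 2014.
9. C. Feier, A. Kuusisto, C. Lutz. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *LMCS* 15, 2019.
10. B. Larose, C. Loten, C. Tardif. A characterisation of first-order constraint satisfaction problems. *LMCS* 3, 2007.
11. M. Bodirsky, M. Hils, B. Martin. On the scope of the universal-algebraic approach to constraint satisfaction. *LMCS* 8, 2012.
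12. L. Dorochko, M. Wrona. Constraint satisfaction problems over finitely bounded homogeneous structures: a dichotomy between FO and L-hard. arXiv:2601.22691.
13. P. Simon. *A Guide to NIP Theories.* Cambridge University Press, 2015.
14. B. Rossman. Homomorphism preservation theorems. *J. ACM* 55, 2008.
15. M. Bodirsky, A. Mottet. Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain constraint satisfaction. LICS 2016.
16. M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. *J. Symb. Logic* 78, 2013.
17. J. Hubička, J. Nešetřil. All those Ramsey classes. *Adv. Math.* 356, 2019.
18. L. Barto, A. Kazda. Deciding absorption. *Int. J. Algebra Comput.* 26, 2016. arXiv:1512.07009.
19. L. Barto, J. Bulín. Deciding absorption in relational structures. *Algebra Universalis* 78, 2017. arXiv:1601.06450.
20. T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
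21. G. Kun, J. Nešetřil. Dichotomy for orderings? arXiv:2504.13268.
22. G. Cherlin, S. Shelah, N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Adv. Appl. Math.* 22, 1999.
23. P. Simon. A note on stability and NIP in one variable. Preprint, 2021.
24. H. Gaifman, H. Mairson, Y. Sagiv, M. Vardi. Undecidable optimization problems for database logic programs. *J. ACM* 40, 1993.
25. C. Lutz, D. Walther, F. Wolter. Conservative extensions in expressive description logics. IJCAI 2007.
26. Y. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.
27. J. Nešetřil, V. Rödl. Partitions of finite relational and set systems. *J. Combin. Theory A* 22, 1977.

## A. Omitted Proofs for Section 3

*Proof of the claim in Lemma 4.* We follow the iterated partite construction of [17]. Charts are preserved by restriction, by composition with elements of $\Gamma$, and by pullback along hypergraph homomorphisms. An edge $e$ has a chart iff its *standard map* $e_j\mapsto a_j$ is one. We proceed by induction on $m$.

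*Base case $m=0$.* Let $g$ be the chart of $H_*$. Make the vertex set of $H_*$ into an ordered structure $\mathfrak B$. For each non-empty $J\subseteq[L]$, it has a relation $R_J$ that holds of $\bar x$ iff $g(\bar x)$ lies in the orbit of $(a_j)_{j\in J}$. All edges induce copies of one ordered structure $\mathfrak E$.

By the Nešetřil–Rödl theorem [27], there is a finite ordered structure in which every $c$-colouring of the copies of $\mathfrak E$ is constant inside some copy of $\mathfrak B$. Let the edges of $H$ be the increasing enumerations of these copies of $\mathfrak E$. Condition 2 follows.

For edges $e,f$ that meet, put $J=\{j\mid f_j\in e\}$. The tuple $(f_j)_{j\in J}$ satisfies $R_J$, and $e$ induces a copy of $\mathfrak E$. So the standard map of $e$ sends this tuple into the orbit of $(a_j)_{j\in J}$. Thus every standard map is a chart.

*The construction for $m+1$.* Let $H$ work for $m$. A *picture* is a hypergraph $P$ with a homomorphism $\pi\colon P\to H$. The edges of a picture have charts by pullback. The initial picture is the disjoint union of one copy of $H_*$ for each homomorphism $H_*\to H$. All its vertex sets have charts.

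Process the edges $e$ of $H$ in turn. In the current picture $P$, let $V_j=\pi^{-1}(e_j)$, and let $E$ be the set of edges mapped to $e$. Skip $e$ if $E$ is empty. Otherwise, by the Hales–Jewett theorem, choose $N$ such that every $c$-colouring of $E^N$ has a monochromatic line. A *line* is a word $\lambda\in(E\cup\{*\})^N$ containing $*$, and its points arise by substituting the same edge for all stars.

Let $Q$ have the vertices $\bigcup_jV_j^N$ and the edges $E^N$, where the $j$-th vertex of $(f^1,\dots,f^N)$ is $(f^1_j,\dots,f^N_j)$. For each line $\lambda$, attach a fresh copy $P_\lambda$ of $P$ to $Q$. In this copy, identify each $x\in V_j$ with the word obtained from $\lambda$ by replacing $*$ with $x$ and each letter $f$ with $f_j$. This yields the next picture $P'$, in which $V_j^N$ is mapped to $e_j$. Distinct copies meet only inside $Q$.

For every colouring of $P'$, all edges over $e$ in some $P_\lambda$ have one colour. Going backwards from the last picture, we find a copy of the initial picture in which the colour of an edge depends only on its image in $H$. Condition 2 for $H$ then gives Condition 2 for the last picture.

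*Charts.* Suppose that all sets of at most $m+1$ vertices have charts in $P$, and let $W$ be such a set in $P'$. Let $\alpha$ be the chart of $Q$ in $P'$ obtained by pulling back the standard map of $e$.

First suppose that $W$ lies in no single $P_\lambda$. Each $W\cap P_\lambda$ then has at most $m$ vertices, so it has a chart pulled back from $H$. Since $\pi(Q)\subseteq e$, we can compose this chart with an element of $\Gamma$ so that it agrees with $\alpha$ on $W\cap P_\lambda\cap Q$. These charts and $\alpha$ combine into one map on $W$. It is a chart because every edge lies in $Q$ or in one copy.

Now suppose $W\subseteq P_\lambda$, and take a chart $g$ of $W$ in $P_\lambda$. We must check the condition for an edge $f$ of $Q$ or of another copy $P_\mu$. The set $T=W\cap f$ lies in $Q$. Choose a position $i$ at which $\lambda$ has a star. The $i$-th coordinates of the vertices in $T$ lie in a single edge of $P$:

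- if $f$ is an edge of $Q$, take its $i$-th letter;
- if $f$ belongs to $P_\mu$ and $\mu$ has a star at $i$, take the edge of which $f$ is a copy;
- if $f$ belongs to $P_\mu$ and $\mu$ has a letter at $i$, take that letter.

Hence $T$ lies in an edge $f'$ of $P_\lambda$. On $T$, the map $g$ agrees with the standard map of $f'$ up to an element of $\Gamma$. That standard map is a chart in $P'$, so $g$ satisfies the condition for $f$. ∎

## B. Omitted Proofs for Section 4

*Proof of Lemma 15, following [23].* Work in a sufficiently saturated elementary extension of $\mathfrak D$. We use two standard facts [13, Chapter 2]. First, the independence property is witnessed by a formula $\varphi(x,\bar y)$ with $x$ a single variable. Second, such a formula with parameters in $C$ has the property iff the truth value of $\varphi(a_i,\bar b)$ changes infinitely often, for some $\bar b$ and some $C$-indiscernible sequence $(a_i)_{i\in\mathbb N}$.

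Choose these data with $C$ finite and $|\bar y|$ minimal. Suppose $|\bar y|\ge2$, and write $\bar b=\bar b'b$. Let $k\ge2$ bound the arities of $\mathfrak D$, and fix a non-principal ultrafilter on $\mathbb N$. For $j=1,\dots,k$, let $c_j$ realize the limit type of $(a_i)$ over $C$, $\bar b'$, all $a_i$, and $c_1,\dots,c_{j-1}$.

The sequence $a_0,a_1,\dots,c_k,\dots,c_1$ is $C$-indiscernible. So each tail $(a_i)_{i>m}$ is indiscernible over $C_m=C\cup\{a_0,\dots,a_m,c_1,\dots,c_k\}$. By minimality, each atomic formula over $C_m\bar b'$ is eventually constant on this tail. There are finitely many such formulas, so almost all $a_i$ realize the limit type over $C_m\bar b'$.

We can therefore choose a subsequence on which $\varphi(x,\bar b)$ alternates, and in which each member realizes the limit type over $C$, $\bar b'$, $c_1,\dots,c_k$ and the earlier members. In any increasing $k$-tuple of this subsequence, replace the last entry by $c_1$, then the previous entry by $c_2$, and so on. No step changes the type over $C\bar b'$, so all these tuples have the same type. By quantifier elimination, the subsequence is indiscernible over $C\bar b'$. Thus $\varphi(x,\bar b',y)$ has the independence property, contradicting minimality.

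Hence $|\bar y|=1$. Replace the parameters by variables $\bar z$ and eliminate quantifiers to obtain $\theta$. The existence of a realization of a given finite bipartite graph is a first-order statement, so it holds in $\mathfrak D$ as well. ∎
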